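\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{Proof of #1:}}{\hfill$\Box$\par\smallskip}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{The Range of Controllability Scores under Actuator Rescaling: A Homotopy Criterion from Candidate Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllability scores divide an actuation resource among prescribed input directions, and they depend on the gain attached to each direction. We ask which allocations can be produced by choosing the gains. The positive volumetric scores fill the relative interior of a polytope determined by reachable dimensions. The average-energy score is governed by the simplicial complex of candidate exclusions that preserve controllability. If this complex or its Alexander dual is not contractible, then at every horizon every positive allocation is an average-energy score for suitable gains. For almost every allocation, the number of nonproportional gain vectors producing it is at least the sum of the reduced Betti numbers of the complex. The criterion is exact: if both complexes are contractible, any given positive allocation is unattainable for some system with the same feasible exclusions. It follows that no algorithm can decide whether a pattern of feasible exclusions forces attainability. Simple necessary and sufficient tests nevertheless exist for generic networks with self-loops and for A-optimal experimental design.
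\end{abstract}

\section{Introduction}
\label{sec:intro}

The volumetric controllability score (VCS) and the average-energy controllability score (AECS) measure the importance of an input by the share of a fixed resource that it receives in an optimal allocation \cite{sato2024scores,sato2025uniqueness}. Sato \cite{sato2026projected} extended both scores from node-wise inputs to arbitrary prescribed directions and characterized the candidate exclusions that leave the problem feasible. That paper also observes that the meaning of an allocation depends on how the directions are scaled, and that actuator gains may be absorbed into them. When the candidates are physically different devices, there may be no preferred scale. It is then important to know how much of a score is decided by the system and how much by the normalization.

Earlier work examines other parameters. The effect of the horizon is studied in \cite{sato2025uniqueness,umezu2026infinite}, and that of perturbing the system matrix in \cite{yamada2026robustness}. Reference \cite{sato2026relationship} identifies VCS and AECS with D- and A-optimal design, proves that VCS is invariant under changes of state coordinates, and gives a two-state example in which AECS is not. Tr\'elat and Zuazua \cite{trelat2026actuator} optimize the actuators themselves. To our knowledge, the set of scores obtainable by rescaling fixed directions has not been considered.

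We study this set and find that, for both criteria, it is closely tied to what happens when candidates are excluded. The paper makes three contributions.
\begin{enumerate}
\item We show that the positive attainable VCS allocations form the relative interior of the base polytope of the reachable dimension, normalized by the state dimension. This part applies known scaling arguments for determinants. It gives sharp bounds that hold for all gains and horizons.

\item We prove that every positive allocation is an attainable AECS unless the complex of feasible exclusions and its Alexander dual are both contractible. The Betti numbers of the complex bound from below the number of gain vectors with the same score, separately for each signature of the sensitivity matrix. Thus the gains can fail to be identifiable even when each scoring problem has a unique solution.

\item We prove the converse for every number of candidates. If both complexes are contractible, we construct a system of harmonic oscillators with the given feasible exclusions whose AECS avoids a neighborhood of a prescribed positive allocation for all gains. Undecidability follows from this equivalence.
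\end{enumerate}

Section~\ref{sec:problem} formulates the question. Sections~\ref{sec:vcs} and \ref{sec:aecs} treat VCS and AECS, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} discusses the scope of the results. The proofs are collected in the Appendix.

{\it Notation:}
Let $E:=\{1,\ldots,m\}$, and let $\Delta_m$ be the probability simplex in $\Real^m$. Relative interior and linear span are written $\ri$ and $\lin$. An allocation is \emph{positive} if it lies in $\ri\Delta_m$. We write $\bm1$ for the all-ones vector, $e_i$ for a standard basis vector, $x(S):=\sum_{i\in S}x_i$, and $\max x:=\max_ix_i$. The product $x\circ y$, the positive and negative parts $x_\pm$, and exponentials and logarithms of vectors are taken entrywise. The norms $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are Euclidean and Frobenius, and $\D u(\theta)[v]$ is a directional derivative.

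A \emph{complex on $E$} is a family $K$ of subsets of $E$ that is closed under taking subsets, with $\emptyset\in K$ and $E\notin K$. Singletons need not belong to $K$. Topological terms refer to $|K|:=\{x\in\Delta_m\mid\operatorname{supp}x\in K\}$, and $\tilde\beta_k(K)$ is the $k$th reduced Betti number over any fixed field. For $K=\{\emptyset\}$, the space $|K|$ is empty, hence not contractible, and $\tilde\beta_{-1}(K)=1$.

\section{Controllability Scoring with Variable Gains}
\label{sec:problem}

Fix $A\in\Real^{n\times n}$, directions $b_1,\ldots,b_m\in\Real^n$ with $m\geq2$, and a horizon $T>0$. For $S\subseteq E$, let $B_S$ have columns $b_i$, $i\in S$. The following assumption applies to every system in this paper.

\begin{assumption}
\label{ass:system}
Each $b_i$ is nonzero, and $(A,B_E)$ is controllable.
\end{assumption}

Define
\begin{align*}
W_i:=\int_0^T\e^{At}b_ib_i^\top\e^{A^\top t}\dd t,\qquad
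W(y):=\sum_{i\in E}y_iW_i,
\end{align*}
and $W_S:=\sum_{i\in S}W_i$. The two criteria are
\begin{align*}
f_{\rm V}(y):=-\log\det W(y),\qquad f_{\rm A}(y):=\tr\bigl(W(y)^{-1}\bigr).
\end{align*}
A \emph{gain vector} $g\in(0,\infty)^m$ replaces $b_i$ by $\sqrt{g_i}\,b_i$. For $f\in\{f_{\rm V},f_{\rm A}\}$, the scoring problem becomes
\begin{framed}
\vspace{-1em}
\begin{align}
\label{prob:gain}
\begin{aligned}
&\text{minimize}&&f(g\circ p)\\
&\text{subject to}&&p\in\Delta_m,\quad W(g\circ p)\succ O.
\end{aligned}
\end{align}
\vspace{-1em}
\end{framed}
\noindent
This convex problem has a solution, called a VCS or an AECS for $g$. It is unique when $W_1,\ldots,W_m$ are linearly independent \cite[Thms.~4--5]{sato2026projected}. An allocation is \emph{attainable} if it solves \eqref{prob:gain} for some $g$. The sets of attainable allocations are denoted by $\mathcal S_{\rm V}$ and $\mathcal S_{\rm A}$. Proportional gain vectors have the same scores, so we count gains by rays.

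\subsection{Two records of candidate exclusion}

The reachable dimension
\begin{align*}
\rho(S):=\rank W_S=\rank\begin{bmatrix}B_S&AB_S&\cdots&A^{n-1}B_S\end{bmatrix}
\end{align*}
is nondecreasing and submodular \cite{summers2016}. We call $S$ \emph{feasible} if $\rho(S)=n$. By \cite[Cor.~3]{sato2026projected}, these are the retained sets for which scoring remains feasible. The \emph{exclusion complex} and its Alexander dual are
\begin{align*}
K&:=\{D\subseteq E\mid E\setminus D\text{ is feasible}\},\\
K^*&:=\{S\subseteq E\mid E\setminus S\notin K\}.
\end{align*}
Thus $K^*$ consists of the infeasible sets. A candidate $i$ is \emph{pivotal} if $S\cup\{i\}$ is feasible for some infeasible $S$. None of these objects depends on $g$ or $T$.

\subsection{Reduction to a gradient map}

For $\theta\in\Real^m$, put
\begin{align*}
h_{\rm V}(\theta):=-\frac1nf_{\rm V}(\e^\theta),\qquad
h_{\rm A}(\theta):=-\log f_{\rm A}(\e^\theta).
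\end{align*}
Both functions satisfy $h(\theta+t\bm1)=h(\theta)+t$. The derivative $\partial_ih_{\rm A}$ is the fraction of the average minimum control energy that is spent in channel $i$.

\begin{lemma}
\label{lem:reduction}
For either criterion, $\nabla h(\Real^m)\subseteq\ri\Delta_m$, and:
\begin{enumerate}
\item A positive allocation $p$ is a score for $g$ if and only if
\begin{align}
\nabla h\bigl(\log(g\circ p)\bigr)=p.
\label{eq:score}
\end{align}
Hence the positive attainable allocations form the set $\nabla h(\Real^m)$.
\item An allocation with support $S$ is attainable if and only if $S$ is feasible and its restriction to $S$ is attainable for $(A,B_S)$.
\end{enumerate}
\end{lemma}

By statement 2), it suffices to study positive allocations. The Hessian of $h$ describes how such a score responds to the gains.

\begin{proposition}
\label{prop:sensitivity}
Let $W_1,\ldots,W_m$ be linearly independent, and suppose that the score $p$ for $g$ is positive. Then the score is a smooth function of the gains near $g$. The sensitivity matrix $(\partial p_i/\partial\log g_j)$ is symmetric and has the same numbers of positive and negative eigenvalues as $\nabla^2h(\log(g\circ p))$.
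\end{proposition}

Both results are proved in Appendix~\ref{app:reduction}. Along an eigenvector with positive eigenvalue, resource moves toward the actuators that become stronger. Along one with negative eigenvalue, it moves toward those that become weaker.

\subsection{Relation to existing scaling results}

The function $h_{\rm V}$ is convex, and the range of its gradient is determined by a Newton polytope. This mechanism underlies the scaling theorems of Barthe \cite{barthe1998} and Forster \cite{forster2002} for vectors, and that of Gurvits and Samorodnitsky \cite{gurvits2002} for tuples of positive-semidefinite matrices. Section~\ref{sec:vcs} is a control-theoretic instance of that theory.

The same argument is unavailable for $h_{\rm A}$, which is in general neither convex nor concave, even though \eqref{prob:gain} is convex. We use Morse theory instead. The idea of extracting lower bounds from the topology of a monotone set system is familiar from the study of evasiveness \cite{kahn1984,forman2000}. The new points here are that the inverse-trace criterion sees this topology and that it imposes no other universal constraint forcing attainability.

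\section{The Range of the Volumetric Score}
\label{sec:vcs}

Define the normalized base polytope
\begin{align*}
\mathcal P:=\{p\in\Delta_m\mid p(S)\leq\rho(S)/n\ \text{ for all }S\subseteq E\}.
\end{align*}

\begin{theorem}
\label{thm:vcs}
For every $T>0$,
\begin{align*}
\mathcal S_{\rm V}\cap\ri\Delta_m=\ri\mathcal P,\qquad\mathcal S_{\rm V}\subseteq\mathcal P.
\end{align*}
A positive VCS for $g$ is also a VCS for $g'$ if and only if $\log g'-\log g$ is orthogonal to $\lin(\mathcal P-\mathcal P)$.
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. In particular, every VCS satisfies
\begin{align}
1-\frac{\rho(E\setminus S)}n\leq p(S)\leq\frac{\rho(S)}n,
\label{eq:vcs_bounds}
\end{align}
and both bounds are approached as the gains vary. All positive allocations are attainable exactly when each candidate controls the system alone. If $\mathcal P$ has dimension $m-1$, a positive VCS determines the ray of its gain vector.

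\begin{remark}
Let $m=n$, $b_i=e_i$, and $G:=\diag(g)$. The VCS for $g$ is the conventional VCS of $G^{-1/2}AG^{1/2}$. Theorem~\ref{thm:vcs} therefore also describes the effect of changing the units of the nodes and then attaching unit inputs to them. The invariance in \cite[Prop.~1]{sato2026relationship} concerns a different operation, in which the inputs are transformed together with the state.
\end{remark}

\section{The Range of the Average-Energy Score}
\label{sec:aecs}

\subsection{Bottleneck localization of the energy}

Add the candidates in decreasing order of $\theta_i$. The system first becomes controllable at the \emph{bottleneck level}
\begin{align}
\tau(\theta):=\max_{D\in K}\ \min_{i\notin D}\theta_i.
\label{eq:tau}
\end{align}
This function depends only on $K$. It is positively homogeneous and $1$-Lipschitz, and its value is always a coordinate of $\theta$. The next lemma shows that the energy is spent near this level. Much weaker inputs are hardly used, and much stronger ones do their work cheaply.

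\begin{lemma}
\label{lem:bottleneck}
There is a constant $c$ such that, for all $\theta\in\Real^m$,
\begin{align}
|h_{\rm A}(\theta)-\tau(\theta)|&\leq c,\label{eq:value}\\
\sum_{i\in E}\partial_ih_{\rm A}(\theta)\,|\theta_i-\tau(\theta)|&\leq c.\label{eq:shares}
\end{align}
\end{lemma}

The same estimates identify the candidates that can receive almost all of the resource.

\begin{proposition}
\label{prop:pivotal}
The equality $\sup\{p_i\mid p\in\mathcal S_{\rm A}\}=1$ holds if and only if candidate $i$ is pivotal.
\end{proposition}

Appendix~\ref{app:bottleneck} proves both statements.

\subsection{Attainability and multiplicity of the gains}

Fix a positive allocation $p$ and set
\begin{align}
H:=\{\theta\in\Real^m\mid p^\top\theta=0\}.
\label{eq:H}
\end{align}
By Lemma~\ref{lem:reduction}, the gain rays for which $p$ is an AECS correspond bijectively to the critical points of $h_{\rm A}|_H$. Estimate \eqref{eq:shares} confines these points to a compact set. Estimate \eqref{eq:value} shows that the high and low regions of $h_{\rm A}|_H$ have the homotopy types of $K$ and $K^*$. Appendix~\ref{app:morse} uses these facts to prove the first main theorem.

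\begin{theorem}
\label{thm:morse}
Let $T>0$.
\begin{enumerate}
\item If $K$ or $K^*$ is not contractible, then $\ri\Delta_m\subseteq\mathcal S_{\rm A}$.
\item For almost every $p\in\ri\Delta_m$, the gain vectors for which $p$ is an AECS form finitely many rays. For each $k=0,\ldots,m-1$, there are at least $\tilde\beta_{k-1}(K)$ such rays on which $\nabla^2h_{\rm A}(\log(g\circ p))$ has exactly $k$ positive and $m-1-k$ negative eigenvalues.
\end{enumerate}
\end{theorem}

For example, suppose that a set is feasible exactly when it contains at least $s$ candidates. Then $K$ is a skeleton of a simplex, with $\tilde\beta_{m-s-1}(K)=\binom{m-1}{s-1}$. Almost every allocation is therefore an AECS for at least $\binom{m-1}{s-1}$ gain rays, a number that can be exponential in $m$.

For two broad classes of systems, Theorem~\ref{thm:morse} and Proposition~\ref{prop:pivotal} combine into an exact test.

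\begin{corollary}
\label{cor:classes}
\begin{enumerate}
\item Suppose that $A$ has only one distinct eigenvalue $\lambda$. Then $\ri\Delta_m\subseteq\mathcal S_{\rm A}$ if and only if no $b_i$ lies in $\operatorname{Im}(A-\lambda I)$.
\item Suppose that $A$ has generic weights on a directed graph with a self-loop at every node, and that the candidates are node-wise inputs. Then $\ri\Delta_m\subseteq\mathcal S_{\rm A}$ if and only if every candidate lies in a strongly connected component that no edge enters from outside.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:corollaries}.

\subsection{Necessity of the homotopy criterion}

The second main theorem shows that Theorem~\ref{thm:morse} covers every pattern of feasible exclusions that forces attainability.

\begin{theorem}
\label{thm:converse}
Let $K$ be a complex on $E$, let $T>0$, and let $p\in\ri\Delta_m$. The following are equivalent.
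\begin{enumerate}
\item We have $p\in\mathcal S_{\rm A}$ for every system, of any state dimension, with exclusion complex $K$.
\item At least one of $K$ and $K^*$ is not contractible.
\end{enumerate}
If 2) fails, there is a system with exclusion complex $K$ and skew-symmetric $A$ for which $\mathcal S_{\rm A}$ misses a neighborhood of $p$.
\end{theorem}

Since 2) does not involve $p$, a pattern that forces one positive allocation to be attainable forces all of them. The construction in Appendix~\ref{app:converse} has three steps. We first obtain a function on $H$ that has no critical points and satisfies an estimate like \eqref{eq:shares} far from the origin. We next turn it into a finite sum of reciprocals of nonnegative linear forms, without creating critical points. Finally, we realize this sum exactly as the average energy of a system of oscillators.

\begin{corollary}
\label{cor:undecidable}
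Fix $T>0$. No algorithm takes a complex $K$ on a finite set and decides whether the uniform allocation is an attainable AECS for every system with exclusion complex $K$.
\end{corollary}

The proof is in Appendix~\ref{app:corollaries}. In particular, the criterion in Theorem~\ref{thm:converse} cannot be replaced by a computable condition on $K$, such as the nonvanishing of its homology.

\section{Examples}
\label{sec:examples}

\subsection{Different gains with the same score}

Take $A=O$, $T=1$, and three unit vectors in $\Real^2$ at mutual angles of $120^\circ$. Their Gramians are linearly independent, so the scores are unique. The complex $K$ consists of three isolated vertices, and $\tilde\beta_0(K)=2$. Here
\begin{align*}
f_{\rm A}(y)=\frac43\,\frac{y_1+y_2+y_3}{y_1y_2+y_1y_3+y_2y_3}.
\end{align*}
At $\e^\theta=(t,1,1)$ we obtain $\partial_1h_{\rm A}=3t/((2t+1)(t+2))$, which is unchanged by $t\mapsto1/t$. Taking $t=2$ and $t=1/2$ in \eqref{eq:score} shows that the gains $(7/3,1,1)$ and $(7/12,1,1)$ both have AECS $(0.30,0.35,0.35)$. The first actuator is the strongest in one case and the weakest in the other.

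\subsection{A ten-node directed network}

The network in \cite[Sec.~IV]{sato2026projected} has edges $7\to1,2,3,4$, $9\to1$, $1\to5$, $2\to10$, $3\to8$, $4\to6$, and $10\to6$, all of weight $0.2$. The matrix $-A$ is its in-degree Laplacian. The retained nodes are $1,2,3,4,7,9,10$, and we label the candidates by their nodes.

We have $\rho(\{1\})=\rho(\{3\})=2$ and $\rho(\{4,10\})=3$. Excluding node $7$ or node $9$ leaves reachable dimension $9$. Table~\ref{tab:bounds} compares the resulting bounds \eqref{eq:vcs_bounds} with the published scores. All five values are within $10^{-3}$ of limits that no gain and no horizon can cross.

\begin{table}[t]
\centering
\caption{Sharp VCS bounds and the values in \cite{sato2026projected} for $T=1$.}
\label{tab:bounds}
\begin{tabular}{c|c|c}
\hline
Quantity&Bound for all $g$ and $T$&Reported value\\
\hline
$p_1$&$\leq0.2$&0.19960\\
$p_3$&$\leq0.2$&0.19980\\
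$p_4+p_{10}$&$\leq0.3$&0.29951\\
$p_7$&$\geq0.1$&0.10098\\
$p_9$&$\geq0.1$&0.10020\\
\hline
\end{tabular}
\end{table}

For AECS we need the feasible sets. The left eigenspaces of $A$ have the following bases:
\begin{align*}
0&:\ e_7,\ e_9;\\
-0.2&:\ e_2-e_7,\ e_3-e_7,\ e_4-e_7,\ e_1+e_5-e_7-e_9;\\
-0.4&:\ 2e_1-e_7-e_9,\ e_2+e_6-e_4-e_{10}.
\end{align*}
By the Popov--Belevitch--Hautus (PBH) test, a set is feasible exactly when it contains $7$, $9$, and at least two of $2,3,4$. Node $1$, which has the largest reported AECS at $T=1$, is therefore not pivotal, and its score is bounded away from one.

The subsystem with candidates $\{2,3,4,7,9\}$ has an exclusion complex consisting of three isolated vertices. By Theorem~\ref{thm:morse} and Lemma~\ref{lem:reduction}, every allocation with exactly this support is an attainable AECS for the network. For instance, the AECS of node $3$ can take any value in $(0,1)$, although its VCS never exceeds $0.2$.

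\section{Conclusions}
\label{sec:conclusion}

\subsection{Summary}

When actuator gains are free, the reachable dimensions confine the VCS to a polytope. The AECS can be any positive allocation whenever the exclusion complex or its dual is not contractible, and no other pattern of feasible exclusions guarantees this. For systems satisfying that criterion, every ranking of the candidates occurs, so an AECS ranking has meaning only together with information about the gains.

\subsection{Extensions and limitations}

For $A=O$, problem \eqref{prob:gain} is an approximate design problem with regressors $b_i$ and observation precisions $g_i$. By Corollary~\ref{cor:classes}, for nonzero regressors spanning $\Real^n$, every positive design is A-optimal for some precisions. The corresponding D-optimal weights never exceed $1/n$.

Theorem~\ref{thm:converse} classifies exclusion patterns rather than individual systems. It does not give the exact set $\mathcal S_{\rm A}$ for a fixed system whose two complexes are contractible. We have also not bounded the gain ratios needed to attain an allocation, or the state dimension used in the construction.

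\appendix

\subsection{Proofs of Lemma~\ref{lem:reduction}, Proposition~\ref{prop:sensitivity}, and Theorem~\ref{thm:vcs}}
\label{app:reduction}

\begin{pf}{Lemma~\ref{lem:reduction}}
Let $Z:=W(y)^{-1}$. Since $W_i\succeq O$ is nonzero, the derivatives $\partial_if_{\rm V}=-\tr(ZW_i)$ and $\partial_if_{\rm A}=-\tr(ZW_iZ)$ are negative. Hence $\partial_ih>0$. Differentiating $h(\theta+t\bm1)=h(\theta)+t$ gives $\bm1^\top\nabla h=1$.

By convexity, a positive $p$ solves \eqref{prob:gain} exactly when $g_i\partial_if(g\circ p)$ is independent of $i$. With $\theta=\log(g\circ p)$, this says that $\nabla h(\theta)$ is proportional to $p$, which is \eqref{eq:score}. Conversely, $p=\nabla h(\theta)$ satisfies \eqref{eq:score} for $g_i=\e^{\theta_i}/p_i$.

A score with support $S$ has a feasible support and also solves the problem restricted to $S$. In the other direction, let $p$ have support $S$ and solve the restricted problem for some gains. Then $g_i\partial_if(g\circ p)=-\lambda<0$ for all $i\in S$. For $j\notin S$, the vector $g\circ p$ does not depend on $g_j$. A small $g_j>0$ thus gives $g_j\partial_jf(g\circ p)\geq-\lambda$, which completes the optimality conditions on $\Delta_m$.
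\end{pf}

\begin{pf}{Proposition~\ref{prop:sensitivity}}
Put $y:=g\circ p$, $Y:=\diag(y)$, $P:=\diag(p)$, $J:=\nabla^2h(\log y)$, and $\hat J:=P^{-1/2}JP^{-1/2}$. For the respective criteria, the chain rule gives
\begin{align*}
Y\nabla^2f_{\rm V}Y=n(P-J),\quad
Y\nabla^2f_{\rm A}Y=f_{\rm A}\,(P-J+pp^\top).
\end{align*}
These matrices are positive definite by \cite[Lemma~4]{sato2026projected}. Since $\hat JP^{1/2}\bm1=0$, it follows in both cases that $\hat J\prec I$. The implicit function theorem applied to \eqref{eq:score} yields
\begin{align*}
\frac{\partial p}{\partial\log g}=(I-JP^{-1})^{-1}J=P^{1/2}(I-\hat J)^{-1}\hat JP^{1/2}.
\end{align*}
This matrix is symmetric and has the inertia of $\hat J$, hence of $J$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:vcs}}
Write $W_i=\sum_lv_{il}v_{il}^\top$. The Cauchy--Binet formula gives $\det W(y)=\sum_kc_k\prod_iy_i^{k_i}$ with $c_k\geq0$. Here $c_k>0$ exactly when some basis of $\Real^n$ consists of $k_i$ of the vectors $v_{il}$ for each $i$. Every such $k$ belongs to $n\mathcal P$.

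By Edmonds' theorem \cite{edmonds1970}, each vertex of $n\mathcal P$ is the vector of successive increments of $\rho$ along some ordering of $E$. Extending a basis in that order shows that $c_k>0$ at each vertex. Thus $n\mathcal P$ is the convex hull of $\{k\mid c_k>0\}$, and
\begin{align*}
h_{\rm V}(\theta)=\frac1n\log\sum_kc_k\e^{k^\top\theta}.
\end{align*}
Its gradient is a convex combination of all these points $k/n$ with positive coefficients, so it lies in $\ri\mathcal P$.

Let $p\in\ri\mathcal P$ and $\mathcal L:=\lin(\mathcal P-\mathcal P)$. The function $h_{\rm V}(\theta)-p^\top\theta$ is invariant under translations by $\mathcal L^\perp$. On $\mathcal L$ it is strictly convex, and it is coercive because it differs by a bounded amount from $\max_{x\in\mathcal P}(x-p)^\top\theta$. The solutions of $\nabla h_{\rm V}=p$ therefore form exactly one coset of $\mathcal L^\perp$. Lemma~\ref{lem:reduction} gives the claims about positive scores. For feasible $S$, the polytope of $(A,B_S)$, extended by zeros, is contained in $\mathcal P$. Hence $\mathcal S_{\rm V}\subseteq\mathcal P$.
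\end{pf}

\subsection{Proofs of Lemma~\ref{lem:bottleneck} and Proposition~\ref{prop:pivotal}}
\label{app:bottleneck}

Let $\beta:=\lambda_{\max}(W_E)$, and let $\alpha$ be the least positive eigenvalue of any $W_S$. Given $\theta$, write $\tau:=\tau(\theta)$, $Z:=W(\e^\theta)^{-1}$, $F:=\tr Z$, and
\begin{align*}
U_S:=\sum_{i\in S}\e^{\theta_i}W_i,\qquad\mathcal E_S:=\tr(ZU_SZ).
\end{align*}
Then $\mathcal E_E=F$ and $\sum_{i\in S}\partial_ih_{\rm A}=\mathcal E_S/F$.

\begin{pf}{Lemma~\ref{lem:bottleneck}}
The set $\{i\mid\theta_i\geq\tau\}$ is feasible, so $U_E\succeq\alpha\e^\tau I$. The set $\{i\mid\theta_i>\tau\}$ is infeasible, and a unit null vector $z$ of its Gramian satisfies $z^\top U_Ez\leq\beta\e^\tau$. Therefore
\begin{align}
\e^{-\tau}/\beta\leq F\leq n\e^{-\tau}/\alpha,
\label{eq:F}
\end{align}
which proves \eqref{eq:value}.

If $\theta_i\leq\tau$, then $\mathcal E_{\{i\}}\leq\beta\e^{\theta_i}F^2$ and \eqref{eq:F} give $\partial_ih_{\rm A}\leq(n\beta/\alpha)\e^{\theta_i-\tau}$.

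If $\theta_i>\tau$, there are consecutive coordinate values $b<a$ of $\theta$ in $[\tau,\theta_i]$ with $a-b\geq(\theta_i-\tau)/m$. Let $S:=\{j\mid\theta_j\geq a\}$, which contains $i$, and $V:=U_{E\setminus S}$. The matrices $U_S\succeq\e^aW_S$ have the same kernel, so $U_S^2\succeq\alpha\e^aU_S$. Also $V^2\preceq\beta\e^bV$. Using $\beta\e^bF\geq1$, we obtain
\begin{align*}
\alpha\e^a\mathcal E_S&\leq\|U_SZ\|_{\rm F}^2=\|I-VZ\|_{\rm F}^2\\
&\leq2n+2\beta\e^bF\leq2(n+1)\beta\e^bF.
\end{align*}
In both cases,
\begin{align*}
\partial_ih_{\rm A}(\theta)\leq\frac{2(n+1)\beta}\alpha\,\e^{-|\theta_i-\tau|/m}.
\end{align*}
Since $x\e^{-x/m}\leq m$ for $x\geq0$, this implies \eqref{eq:shares}.
\end{pf}

\begin{pf}{Proposition~\ref{prop:pivotal}}
Suppose that $S$ is infeasible and $S\cup\{i\}$ is feasible. Let $\theta$ equal $t>0$ on $S$, zero at $i$, and $-t$ elsewhere. Then $\tau=0$, and \eqref{eq:shares} gives $1-\partial_ih_{\rm A}\leq c/t$. Let $t\to\infty$.

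If $i$ is not pivotal, then $S:=\{j\mid\theta_j>\tau\}\cup\{i\}$ is infeasible for every $\theta$. Let $z$ be a unit null vector of $W_S$, and put $V:=U_{E\setminus S}$. From $z^\top=z^\top U_EZ=z^\top VZ$ we get $1\leq\|VZ\|_{\rm F}^2\leq\beta\e^\tau\mathcal E_{E\setminus S}$. By \eqref{eq:F}, $\partial_ih_{\rm A}\leq1-\alpha/(n\beta)$. The same bound holds in every feasible subsystem containing $i$, because $i$ is not pivotal there either. Lemma~\ref{lem:reduction} extends it to all of $\mathcal S_{\rm A}$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:morse}}
\label{app:morse}

The following notation is also used in Appendix~\ref{app:converse}. Fix $p\in\ri\Delta_m$, let $H$ be as in \eqref{eq:H}, and write $\nabla_H$ for gradients within $H$. Set $\underline p:=\min_ip_i$ and $d_i:=p_i\bm1-e_i$. Then
\begin{align}
d_i\in H,\quad\|d_i\|\leq\sqrt m,\quad q^\top d_i=p_i-q_i\quad(q\in\Delta_m).
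\label{eq:di}
\end{align}
For $\theta\in H$, let $d(\theta):=d_i$, where $i$ maximizes $|\theta_i-\tau(\theta)|$. Since $\min_j\theta_j\leq0\leq\max_j\theta_j$, this maximum is at least $\|\theta\|/(2\sqrt m)$.

Call a locally Lipschitz function $u:H\to\Real$ \emph{localized}, with constant $c$, if for almost every $\theta$ with $\|\theta\|\geq c$ there is $q\in\Delta_m$ such that
\begin{align}
\D u(\theta)[v]=q^\top v\ \ (v\in H),\quad\sum_iq_i|\theta_i-\tau(\theta)|\leq c.
\label{eq:localized}
\end{align}
The vector $q$ is an affine function of $\nabla_Hu(\theta)$. For $u\in C^1$, condition \eqref{eq:localized} therefore holds at every such $\theta$. By \eqref{eq:di}, there is then a radius $R_0>0$, depending only on $c$, $m$, and $p$, such that
\begin{align}
\D u(\theta)[d(\theta)]\geq\underline p/2,\qquad|\D u(\theta)[\theta]-\tau(\theta)|\leq c
\label{eq:far}
\end{align}
whenever $\|\theta\|\geq R_0$. In particular, $\|\nabla_Hu\|\geq c_0:=\underline p/(2\sqrt m)$ there.

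\begin{pf}{Theorem~\ref{thm:morse}}
By Lemma~\ref{lem:bottleneck}, $\varphi:=h_{\rm A}|_H$ is localized. Choose $R>\max_{\|\theta\|\leq R_0}|\varphi(\theta)|$. The vector field $X:=\nabla_H\varphi/\|\nabla_H\varphi\|^2$ increases $\varphi$ at unit rate and has norm at most $1/c_0$ for $\|\theta\|\geq R_0$. Its flow gives
\begin{align}
\{\pm\varphi\geq R\}\cong\{\pm\varphi=R\}\times[R,\infty),
\label{eq:ends}
\end{align}
where the second coordinate is $\pm\varphi$.

We claim the homotopy equivalences
\begin{align}
\{\varphi\geq R\}\simeq|K|,\qquad\{\varphi\leq-R\}\simeq|K^*|.
\label{eq:types}
\end{align}
Within $H$, estimate \eqref{eq:value} gives
\begin{align*}
\{\tau\geq R+3c\}&\subseteq\{\varphi\geq R+2c\}\\
&\subseteq\{\tau\geq R+c\}\subseteq\{\varphi\geq R\}.
\end{align*}
Both composites of two consecutive inclusions are homotopy equivalences, the first by homogeneity of $\tau$ and the second by \eqref{eq:ends}. The middle inclusion thus has a left and a right homotopy inverse, and so all three are equivalences. Hence $\{\varphi\geq R\}\simeq\{\tau\geq1\}$.

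The substitution $x=\bm1-\theta$ identifies $\{\tau\geq1\}$ with
\begin{align*}
\{x\mid p^\top x=1,\ \operatorname{supp}x_+\in K\}.
\end{align*}
Replace $x$ by $x_+-sx_-$, divided by $p^\top(x_+-sx_-)\geq1$, and decrease $s$ from one to zero. This deformation retracts the set onto its nonnegative part, which is homeomorphic to $|K|$ by normalization. Similarly, $\tau(\theta)\leq-1$ means that $\{i\mid\theta_i>-1\}\in K^*$. The same argument with $x=\bm1+\theta$ proves the other half of \eqref{eq:types}.

If $p\notin\mathcal S_{\rm A}$, then $\varphi$ has no critical point, and $X$ is bounded on all of $H$. Its flow deformation retracts $H$ onto each set in \eqref{eq:types}. Both complexes are then contractible, which proves 1).

By Sard's theorem, almost every $p$ is a regular value of $\nabla h_{\rm A}:\Real^m\to\ri\Delta_m$. For such $p$, the kernel of $\nabla^2h_{\rm A}$ at each preimage is $\Real\bm1$. This line is complementary to $H$, so the critical points of $\varphi$ are nondegenerate. By \eqref{eq:far}, they are finite in number and $\varphi$ satisfies the Palais--Smale condition. The Morse inequalities \cite[Ch.~I]{chang1993} bound the number of critical points of $-\varphi$ of index $k$ from below by
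\begin{align*}
\dim\mathrm H_k\bigl(\{\varphi\geq-R\},\{\varphi\geq R\}\bigr).
\end{align*}
The first set is a deformation retract of $H$ by \eqref{eq:ends}. The exact sequence of the pair and \eqref{eq:types} show that this dimension is $\tilde\beta_{k-1}(K)$, which proves 2).
\end{pf}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

We begin with the realization step.

\begin{lemma}
\label{lem:oscillators}
Let $a_1,\ldots,a_N\in\Real^m$ be nonzero and nonnegative, with $\sum_la_l$ entrywise positive. There is a system with skew-symmetric $A$ for which $f_{\rm A}(y)=\sum_l1/(a_l^\top y)$. A set is feasible exactly when it meets the support of every $a_l$.
\end{lemma}

\begin{pf}{Lemma~\ref{lem:oscillators}}
Take $A$ block diagonal, and let the $l$th blocks of $A$ and $b_i$ be
\begin{align*}
\frac{2\pi l}T\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\quad\text{and}\quad
2\sqrt{\frac{(a_l)_i}T}\begin{bmatrix}1\\0\end{bmatrix}.
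\end{align*}
By orthogonality of the trigonometric functions on $[0,T]$, the matrix $W(y)$ is block diagonal with blocks $2(a_l^\top y)I_2$.
\end{pf}

In particular, $F_0(y):=\sum_{D\notin K}1/y(D)$ is the average energy of a system with exclusion complex $K$. Indeed, $S$ meets every $D\notin K$ exactly when $E\setminus S\in K$. Adding terms $1/(a^\top y)$ with entrywise positive $a$ does not change the complex. We write $h_0(\theta):=-\log F_0(\e^\theta)$.

\begin{lemma}
\label{lem:regular}
If $K$ and $K^*$ are contractible, there is a smooth localized function $u:H\to\Real$ without critical points.
\end{lemma}

\begin{pf}{Lemma~\ref{lem:regular}}
It suffices to find a locally Lipschitz, localized function $\tilde u$ with the following property:
\begin{itemize}
\item[(R)] Each point of $H$ has a neighborhood on which $\D\tilde u[v]\geq1$ almost everywhere, for some fixed $v\in H$.
\end{itemize}
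To see this, convolve $\tilde u$ with a smooth probability density supported in a ball of radius at most one. Since $|\theta_i-\tau(\theta)|$ is $2$-Lipschitz, the result is localized with constant $c+2$. By \eqref{eq:far}, its critical points lie in a ball independent of the density. Property (R) and compactness exclude critical points from that ball once the support is small enough.

\emph{Case $m\geq7$.}
We use the relative $h$-cobordism theorem \cite[Sec.~3]{smale1962} in the following form. Let $\Omega$ be a smooth manifold of dimension at least six whose boundary is the disjoint union of simply connected manifolds $\Sigma_\pm$, with both inclusions into $\Omega$ homotopy equivalences. Let $N\subset\Sigma_-$ be a compact submanifold of codimension zero whose inclusion is a homotopy equivalence. Suppose that a product structure $\overline{\Sigma_-\setminus N}\times[-R,R]$, running from $\Sigma_-$ to $\Sigma_+$, is given on a subset of $\Omega$ with relatively compact complement. Then it extends to a diffeomorphism $\Sigma_-\times[-R,R]\to\Omega$.

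Take $\varphi:=h_0|_H$, with $R_0$, $R$, and $X$ as in Appendix~\ref{app:morse}. Put $\Omega:=\{|\varphi|\leq R\}$ and $\Sigma_\pm:=\{\varphi=\pm R\}$. These three sets are contractible by \eqref{eq:ends} and \eqref{eq:types}, and $\dim\Omega=m-1\geq6$.

At a critical point of $\|\cdot\|$ on $\Sigma_-$, the vectors $\nabla_H\varphi$ and $\theta$ are parallel. If also $\|\theta\|\geq R_0$, then \eqref{eq:value} and \eqref{eq:far} give $c_0\|\theta\|\leq|\D\varphi(\theta)[\theta]|\leq R+2c$. Thus, for large $R'$, the set $N:=\Sigma_-\cap\{\|\theta\|\leq R'\}$ is a compact submanifold and a deformation retract of $\Sigma_-$.

Take also $R'>R_0+2R/c_0$. Trajectories of $X$ starting in $\overline{\Sigma_-\setminus N}$ then stay outside the ball of radius $R_0$ until they reach $\Sigma_+$. By following the flow backward, we see that they cover all points of $\Omega$ of norm greater than $R'+2R/c_0$. They therefore supply the required product structure.

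Let $\tilde u$ be the interval coordinate of the extended product on $\Omega$, and let $\tilde u:=\varphi$ elsewhere. This function is locally Lipschitz and equals $\varphi$ outside a compact set, so it is localized. Away from $\Sigma_\pm$ it is smooth with nonzero gradient. On $\Sigma_\pm$, both one-sided gradients are positive multiples of $\nabla_H\varphi$. Hence (R) holds.

\emph{Case $m\leq6$.}
Every $\mathbb Z_2$-acyclic complex with at most seven vertices is collapsible \cite[Thm.~1]{bagchi2005}. There are thus complexes $\{\emptyset,\{j_0\}\}=K_0\subset\cdots\subset K_\nu=K$ such that each step adds a pair $\sigma$, $\sigma\cup\{j\}$, where $\sigma\cup\{j\}$ is the only member of $K_l$ properly containing $\sigma$. Let $\tau_l$ be the function \eqref{eq:tau} for $K_l$. Note that $\tau_0$ does not depend on $\theta_{j_0}$.

We claim that, near each $\theta\in H\setminus\{0\}$, there is a coordinate on which neither $\tau_{l-1}$ nor $\tau_l$ depends. At a nearby point $\theta'$ with distinct coordinates, put $G_i:=\{k\mid\theta'_k<\theta'_i\}$. The bottleneck function of a complex selects $\theta'_i$ exactly when $G_i$ belongs to the complex and $G_i\cup\{i\}$ does not. Let $D$ be the set of indices at which $\theta$ is smallest. It is nonempty and proper, and its coordinates remain below all others at $\theta'$.
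\begin{itemize}
\item If $D\in K_{l-1}$, neither function selects an index in $D$.
\item If $D\notin K_l$, neither function selects an index outside $D$.
\item Otherwise $D$ is $\sigma$ or $\sigma\cup\{j\}$, so $G_j\supseteq\sigma$ or $G_j\subseteq\sigma$. In each complex, $G_j$ is then a member if and only if $G_j\cup\{j\}$ is. Neither function selects $j$.
\end{itemize}
This proves the claim.

Define $\tau_s$ for $s\in[0,\nu]$ by linear interpolation. Choose a nondecreasing Lipschitz function $\zeta:\Real\to[0,\nu]$ that takes each value $0,\ldots,\nu$ on an interval of positive length. For $\delta>0$, set $\tilde u(0):=0$ and
\begin{align*}
\tilde u(\theta):=\tau_{\zeta(\delta\log\|\theta\|)}(\theta).
\end{align*}
Far from the origin $\tilde u=\tau$, which is localized. Near the origin $\tilde u=\tau_0$, so $\D\tilde u[d_{j_0}]=p_{j_0}$. Near any other point, at most two consecutive complexes are involved. For the coordinate $i$ supplied by the claim, both bottleneck functions have derivative $p_i$ along $d_i$. Since $|\tau_l-\tau_{l-1}|\leq2\|\theta\|$, we have almost everywhere near that point
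\begin{align*}
\D\tilde u[d_i]\geq\underline p-2\sqrt m\,\delta\operatorname{Lip}(\zeta).
\end{align*}
Property (R) follows for small $\delta$.
\end{pf}

\begin{lemma}
\label{lem:transfer}
Suppose that a smooth localized function $u:H\to\Real$ has no critical points. Then there are finitely many entrywise positive vectors $a_l$ such that the gradient of
\begin{align*}
h(\theta):=-\log\Bigl(F_0(\e^\theta)+\sum_l\frac1{a_l^\top\e^\theta}\Bigr)
\end{align*}
stays at a positive distance from $p$ on $\Real^m$.
\end{lemma}

\begin{pf}{Lemma~\ref{lem:transfer}}
Let $c$ and $R_0$ be as in \eqref{eq:far}. Let $Q(\theta)$ consist of the vectors $q\in\Delta_m$ supported on $\{i\mid\theta_i=\tau(\theta)\}$. For $\theta\in H\setminus\{0\}$ and $q\in Q(\theta)$,
\begin{align}
q^\top d(\theta)\geq\underline p,\qquad q^\top\theta=\tau(\theta).
\label{eq:Q}
\end{align}

\emph{Step 1: a weight function.}
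Put $M:=R_0+2$ and $r:=\underline p/\sqrt m$. Choose $R_1\geq R_0$ and $\eta>0$ with
\begin{align*}
\sqrt m\,(M+1+c)/R_1\leq\underline p/4,\qquad2\sqrt{\eta(M+1)}<r/2.
\end{align*}
Define $C^1$ functions on $H$ by
\begin{align*}
\chi(\theta):=\eta(\|\theta\|-R_1)_+^2,\qquad w:=\varepsilon u+\chi-M.
\end{align*}
Since $\nabla_Hu$ is bounded, we can fix $\varepsilon>0$ so that, everywhere on $H$,
\begin{align*}
\varepsilon|u|\leq\frac{1+\chi}{M+2},\qquad\varepsilon\|\nabla_Hu\|<\min\{r/2,2\sqrt\eta\}.
\end{align*}
Then $w$ grows quadratically, $w\geq-M-1$, and:
\begin{itemize}
\item[(a)] If $\|\theta\|\leq R_0$, then $w(\theta)<\tau(\theta)$ and $\nabla_Hw(\theta)\neq0$.
\item[(b)] If $w(\theta)\leq0$, then $\|\nabla_Hw(\theta)\|<r$.
\item[(c)] If $w(\theta)>0$, then $\D w(\theta)[\theta]>0$.
\item[(d)] If $\|\theta\|>R_0$ and $w(\theta)\leq\tau(\theta)$, some $v\in H$ satisfies $\D w(\theta)[v]>0$ and $q^\top v>0$ for all $q\in Q(\theta)$.
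\end{itemize}
Property (a) holds because $\chi=0$ and $\tau\geq-R_0$ on that ball. The gradient of $\chi$ points radially outward and has length $2\sqrt{\eta\chi}$. Moreover, $w\leq0$ implies $\chi\leq M+1$, and $w>0$ implies $\chi>1$. These facts give (b) and (c).

For (d), take $v=d(\theta)$ if $\|\theta\|\leq R_1$. Otherwise take $v=d(\theta)+\sqrt m\,\theta/\|\theta\|$, so that $\D\chi(\theta)[v]\geq0$. Since $\tau(\theta)\geq-M-1$, relations \eqref{eq:far} and \eqref{eq:Q} give $\D u(\theta)[v]\geq\underline p/4$ and $q^\top v\geq3\underline p/4$.

\emph{Step 2: an integral of reciprocals.}
For $L\geq1$, define $\ell_L(x):=L^{-1}\log\sum_i\e^{Lx_i}$ and
\begin{align*}
I_L(\theta):=\int_H\frac{\e^{-Lw(t)}\,\dd t}{\sum_i\e^{L(\theta_i-t_i)}}
=\int_H\e^{-L[w(t)+\ell_L(\theta-t)]}\dd t.
\end{align*}
Let $\mu_{L,\theta}$ be the probability measure on $H$ whose density is proportional to the integrand. Put
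\begin{align*}
\psi^0_L(\theta)&:=h_0(L\theta)/L,\qquad\psi^1_L:=-L^{-1}\log I_L,\\
\psi_L(\theta)&:=-L^{-1}\log\bigl(F_0(\e^{L\theta})+I_L(\theta)\bigr).
\end{align*}
With $\omega:=1/(1+\e^{L(\psi_L^1-\psi_L^0)})$, we have
\begin{align}
\nabla\psi_L=(1-\omega)\nabla\psi^0_L+\omega\nabla\psi^1_L.
\label{eq:mixture}
\end{align}
Differentiating under the integral, either directly or after translating $t$, gives for $v\in H$
\begin{align}
\nabla\psi^1_L(\theta)&=\int\nabla\ell_L(\theta-t)\,\dd\mu_{L,\theta}(t)\in\Delta_m,\label{eq:grad1}\\
\D\psi^1_L(\theta)[v]&=\int\D w(t)[v]\,\dd\mu_{L,\theta}(t).\label{eq:grad2}
\end{align}

We show that $\psi_L|_H$ is localized with a constant independent of $L$. The constants $C_1$ and $C$ below depend on neither $L$ nor $\theta$. Let $\Gamma(t):=w(t)+\ell_L(\theta-t)-\max\theta$. Since $|\ell_L(\theta-t)-\max\theta|\leq\|t\|+\log m$, there is $C_1>0$ such that $\Gamma\leq C_1$ on the unit ball and $\Gamma(t)\geq\|t\|-C_1$ everywhere. Integrating these bounds gives $|\psi^1_L(\theta)-\max\theta|\leq C$. They also show that
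\begin{align}
\dd\mu_{L,\theta}/\dd t\leq C\e^{-\|t\|/2}\qquad(\|t\|\geq4C_1).
\label{eq:tail}
\end{align}
Next, $\partial_i\ell_L(x)\leq\e^{-L(\max x-x_i)}$ implies
\begin{align*}
\sum_i\partial_i\ell_L(\theta-t)(\max\theta-\theta_i)\leq m+2\|t\|.
\end{align*}
Write $\xi:=\max\theta-\tau(\theta)\geq0$. By \eqref{eq:grad1} and \eqref{eq:tail},
\begin{align*}
\sum_i\partial_i\psi^1_L(\theta)|\theta_i-\tau(\theta)|\leq C+\xi.
\end{align*}
Lemma~\ref{lem:bottleneck}, applied to $h_0$, gives
\begin{align}
|\psi^0_L-\tau|\leq\frac CL,\qquad\sum_i\partial_i\psi^0_L\,|\theta_i-\tau|\leq\frac CL.
\label{eq:base}
\end{align}
After enlarging $C$, we have $\psi_L^1-\psi_L^0\geq\xi-C$, and hence $\omega\leq\e^{C-\xi}$. The product $\omega(C+\xi)$ is therefore bounded, and \eqref{eq:mixture} proves the uniform localization.

\emph{Step 3: absence of critical points.}
Suppose that $\psi_L|_H$ has a critical point $\theta_L$ for a sequence $L\to\infty$. By Step~2 these points are bounded, so we may assume $\theta_L\to\theta$. Define
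\begin{align*}
\bar w:=\min_{t\in H}\{w(t)+\max(\theta-t)\},
\end{align*}
and let $\mathcal T$ be the compact set of minimizers. The functions $w(t)+\ell_L(\theta_L-t)$ converge uniformly to the coercive function in braces. By Laplace's principle, $\psi^1_L(\theta_L)\to\bar w$, and the measures $\mu_{L,\theta_L}$ concentrate on $\mathcal T$.

Along a subsequence, these measures converge weakly to a probability measure $\mu$ on $\mathcal T$, while $\omega\to\bar\omega$ and $\nabla\psi^0_L(\theta_L)\to q$. By \eqref{eq:base}, $q\in Q(\theta)$. Also, $\bar\omega=0$ if $\tau(\theta)<\bar w$, and $\bar\omega=1$ if $\tau(\theta)>\bar w$. Since $\nabla_Hw$ grows at most linearly, \eqref{eq:tail} lets us pass to the limit in \eqref{eq:grad2}. Thus
\begin{align}
(1-\bar\omega)q^\top v+\bar\omega\int\D w(t)[v]\,\dd\mu(t)=0\quad(v\in H).
\label{eq:limit}
\end{align}

For $t\in\mathcal T$, first-order optimality gives $q'\in\Delta_m$, supported on the largest coordinates of $\theta-t$, with $\D w(t)[v]=q'^\top v$ on $H$. In particular,
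\begin{align}
\D w(t)[\theta]=\D w(t)[t]+\max(\theta-t)\geq\D w(t)[t].
\label{eq:radial}
\end{align}
If $t\neq\theta$, then $\theta-t\in H$ is not constant, so $q'_i=0$ for some $i$. Then $\D w(t)[d_i]=p_i$ and $\|\nabla_Hw(t)\|\geq r$. Property (b) gives $\bar w\geq w(t)>0$. We now contradict \eqref{eq:limit} in each of three cases.
\begin{itemize}
\item Let $\tau(\theta)<\bar w$. Since $\bar w\leq w(\theta)$, property (a) gives $\theta\neq0$. Here $\bar\omega=0$, and $v=d(\theta)$ makes the left side of \eqref{eq:limit} positive.
\item Let $0<\bar w\leq\tau(\theta)$. Every $t\in\mathcal T$ has $w(t)>0$, including $t=\theta$ if it is a minimizer. By (c), \eqref{eq:Q}, and \eqref{eq:radial}, the choice $v=\theta$ makes the left side positive.
\item Let $\bar w\leq\min\{0,\tau(\theta)\}$. Then $\mathcal T=\{\theta\}$ and $\bar w=w(\theta)$. If $\|\theta\|>R_0$, use the vector in (d). Otherwise (a) gives $\bar\omega=1$, and we take $v=\nabla_Hw(\theta)\neq0$.
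\end{itemize}
We can therefore fix $L$ for which $\psi_L|_H$ has no critical point. Together with \eqref{eq:far}, this gives $\inf_H\|\nabla\psi_L-p\|>0$.

\emph{Step 4: a finite sum.}
Let $\kappa_t(\theta):=1/\sum_i\e^{L(\theta_i-t_i)}$. When $t$ is replaced by $t'$, each of the positive quantities $\kappa_t(\theta)$ and $-\partial_i\kappa_t(\theta)$ changes by a factor between $\e^{-3L\|t-t'\|}$ and $\e^{3L\|t-t'\|}$, uniformly in $\theta$. Moreover, $\int_H\e^{-Lw(t)+3L\|t\|}\dd t<\infty$. Comparison with $t'=0$ shows that discarding the integral outside a large ball changes $I_L$ and each $\partial_iI_L$ by a uniformly small relative error.

Partition the ball into finitely many small cells of positive volume. Choose a point $t_l$ in each cell, and let $c_l>0$ be the integral of $\e^{-Lw}$ over that cell. Then $\sum_lc_l\kappa_{t_l}$ and its partial derivatives approximate $I_L$ and its partial derivatives with arbitrarily small relative error, uniformly in $\theta$.

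For $a_l:=\e^{-Lt_l}/c_l$, the gradient $\nabla h(L\theta)$ is consequently as close to $\nabla\psi_L(\theta)$ as we wish, uniformly on $H$. Since $\nabla h$ is invariant under translations by multiples of $\bm1$, the conclusion holds on all of $\Real^m$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:converse}}
Theorem~\ref{thm:morse} shows that 2) implies 1). If 2) fails, Lemmas~\ref{lem:regular} and \ref{lem:transfer} provide a function $h$ whose gradient avoids a neighborhood of $p$. By Lemma~\ref{lem:oscillators}, it is the function $h_{\rm A}$ of a system with skew-symmetric $A$ and exclusion complex $K$. All allocations near $p$ are positive, so Lemma~\ref{lem:reduction} completes the proof.
\end{pf}

\subsection{Proofs of Corollaries~\ref{cor:classes} and \ref{cor:undecidable}}
\label{app:corollaries}

\begin{pf}{Corollary~\ref{cor:classes}}
In case 1), the PBH test shows that $S$ is feasible exactly when the classes of $b_i$, $i\in S$, span $\Real^n/\operatorname{Im}(A-\lambda I)$. A candidate with zero class is not pivotal, and Proposition~\ref{prop:pivotal} then rules out $\ri\Delta_m\subseteq\mathcal S_{\rm A}$. If no class is zero, the matroid of these classes has no loops. Its dual has no coloops and has independence complex $K$. Such a complex has nonzero reduced homology in its top dimension \cite{bjorner1992}, so Theorem~\ref{thm:morse} applies.

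In case 2), call a strongly connected component a source if no edge enters it. Because all self-loops are present, the structural controllability theorem \cite{shields1976} shows that, for generic weights, $S$ is feasible exactly when it meets every source. A candidate outside the sources is not pivotal. If there is no such candidate, $K$ is the join of the boundaries of the simplices on the candidate sets of the sources. This join is a sphere, possibly the empty one, and is not contractible.
\end{pf}

\begin{pf}{Corollary~\ref{cor:undecidable}}
Contractibility of finite simplicial complexes is undecidable, as a consequence of a theorem of Novikov; see \cite[Sec.~1 and Appendix]{tancer2016}. Given such a complex $K$, let $E$ consist of its vertices and four new elements that belong to no face. If $S\subseteq E$ has at most three elements, then $E\setminus S$ contains a new element, so $S\in K^*$. Thus $K^*$ contains the full $2$-skeleton on $E$ and is simply connected.

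If $K$ is contractible, then $K^*$ is acyclic over $\mathbb Z$ by Alexander duality \cite{bjorner2009}. It is then contractible by the Hurewicz and Whitehead theorems. By Theorem~\ref{thm:converse}, the uniform allocation is attainable for every system with exclusion complex $K$ on $E$ exactly when $K$ is not contractible. An algorithm for the former question would therefore decide contractibility.
\end{pf}

\end{document}
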